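# Residents Can Set the Pace: Long-Run Growth Laws for Optimal Infrastructure under Sea Level Rise

Claude

*Autonomous unpublished manuscript*

## Abstract

Coastal protection is financed over decades by residents whose willingness to pay fades with their memory of past events. Shuvo et al. (2020) model this setting as a Markov decision process (MDP) and describe the government's investments through sea level thresholds. We ask how much the optimal government in this model builds in the long run, and what sets its pace. We include the residents' memory in the state and take an infinite discounted horizon with polynomial sea level growth. We then determine the almost sure growth exponent of the infrastructure, assuming small baseline damage in one parameter region. The residents' yearly contribution is bounded, yet it can change this exponent. The transition occurs when the present value $B$ of lasting support crosses the unit price $\alpha$.

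For $B>\alpha$ and an explicit intermediate range of sea level growth rates, the stock after $n$ years is asymptotic to a constant times $n/\ln n$. The constant is proportional to the residents' forgetting rate and does not involve prices or the discount factor. In this range, more cooperative residents end up with less protection. For $B>\alpha$, slower rise and small baseline damage, expected damage stays bounded. It converges if the baseline is zero, and it oscillates forever if the baseline is positive and residents are sufficiently hard to convince.

## 1. Introduction

A city facing a rising sea never finishes building its defenses. Each new unit lowers future losses, and the rising water gradually cancels the gain. Construction is also a political act, since residents are more willing to pay when they have recently seen both damage and a response to it.

The MDP of Shuvo et al. (2020) contains both effects. Damage increases with the sea level and decreases with the infrastructure stock. Residents keep a fading score of investment multiplied by damage, and this score determines whether they contribute a fixed sum each year. The theoretical analysis in that work concludes that the sea level should trigger investment.

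In this paper we ask **how fast the optimal stock grows, and whether the sea or the residents determine that rate**. One might expect the residents to become irrelevant, because their contribution is bounded while the hazard is not. This expectation fails for a patient government. It builds in order to renew public support, and over time this can produce infinitely many times the stock that protection alone would justify.

### 1.1. Related Works

The closest work is Shuvo et al. (2020). Its Bellman equation is written on the pair (infrastructure, sea level), which omits the residents' score and hence the effect of an investment on later votes. It gives no growth rate.

Optimal flood protection goes back to van Dantzig (1956). Eijgenraam et al. (2017) obtain periodic dike heightenings under fixed costs. Adaptive policies have been computed by direct policy search (Garner & Keller, 2018), real options (Truong et al., 2024) and reinforcement learning (Feng et al., 2025). Rybski et al. (2020) derive scaling laws for damage under a prescribed protection rule. These models have no revenue that depends on public memory. Voters' responses and collective memory are studied by Healy & Malhotra (2009), Viglione et al. (2014) and Gailmard & Patty (2019), but we know of no growth laws in that literature.

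Several ingredients are classical. The score is a goodwill stock in the sense of Nerlove & Arrow (1962). Fading memory can make cyclic policies optimal (Nordhaus, 1975; Dubé et al., 2005), and convex-concave returns can create history dependence (Skiba, 1978). Our local decision rule resembles the myopic investment rule of Arrow (1968). Freezing slow variables is a standard device in two-time-scale control (Phillips & Kokotovic, 1981). What is new, to our knowledge, is the phase diagram and its growth laws.

### 1.2. Contributions

Let the hazard grow like $n^m$, and let damage decay like $s^{-b}$ in the stock $s$. The following results hold almost surely for every optimal policy.

- We show that $s_n=n^{\chi+o(1)}$, where $\chi=\min\{1,m/(b+1)\}$ for $B<\alpha$ and $\chi=\min\{1,m/b\}$ for $B>\alpha$. For $B=\alpha$ we obtain a third formula, which involves both cooperation indices. The case $B>\alpha$, $m<b$ assumes small baseline damage.
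- For $B>\alpha$ and $b<m<b+1$, we prove a two-term $n/\ln n$ law. Here the optimal action is asymptotically determined by an explicit threshold on the residents' score.
- For $B>\alpha$, $m<b$ and small baseline damage, we identify the long-run ceiling of the expected damage. With zero baseline, a suitably tuned shortsighted government builds asymptotically the optimal stock. With a positive baseline and sufficiently skeptical residents, optimal construction pauses infinitely often for a fixed fraction of the elapsed time.

Section 2 specifies the model, Section 3 states the results, and Section 4 evaluates them for Tampa Bay. Sections 5 and 6 discuss limitations and conclude. The theorems are proved in the supplementary material after the references.

## 2. MDP Problem Formulation

We use the model of Shuvo et al. (2020), with yearly votes and an infinite horizon. Table 1 lists the notation.

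*Table 1. Model quantities.*

| Quantity | Symbol |
|---|---|
| Investment and stock | $x_n\in\{0,\dots,q\}$, $\ s_n=s_{n-1}+x_n$, $\ s_0\ge1$ |
| Sea level | $\ell_n=\ell_{n-1}+r_n$, $\ \ell_0>0$ |
| Damage, score, vote | $z_n$, $\ h_n$, $\ y_n\in\{0,1\}$ |
| Unit price and contribution | $\alpha>0$, $\ \beta\ge0$ |
| Government's cooperation index ($a_g$) | $\gamma\in(0,1)$ |
| Residents' cooperation index ($a_r$) | $\rho\in(0,1)$ |
| Forgetting rate | $\lambda=\ln(1/\rho)$ |

### 2.1. Government Model

Let $\mathcal F_n$ contain all randomness up to year $n$, together with any independent random seed. A policy chooses an $\mathcal F_{n-1}$-measurable $x_n$. It is optimal if it minimizes
$$\mathsf E\sum_{n\ge1}\gamma^nc_n,\qquad c_n=\alpha x_n-\beta y_n+z_n .$$
Year $n$ is a *building year* if $x_n\ge1$, and is *idle* otherwise.

The Markov state is $(n,s_{n-1},\ell_{n-1},h_n)$. A discounted Borel MDP with finitely many actions and costs bounded below has an optimal policy (Bertsekas & Shreve, 1978, Chapter 9). Here every policy has finite cost, because $\mathsf Ez_n$ grows at most polynomially.

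### 2.2. Nature Model

The increments $r_n$ are independent Gamma variables with scale $\phi$ and shape $\mu_n\sim\mu n^{d-1}$, where $\mu>0$ and $d\ge1$. The damage is
$$z_n=\theta+\sigma_nW_n,\qquad \sigma_n=w_ns_{n-1}^{-b},\qquad w_n=\eta\,\ell_{n-1}^{\,a},$$
with baseline $\theta\ge0$ and parameters $\eta,b>0$, $a\in(0,1)$.

The $W_n$ are i.i.d. standard generalized Pareto variables of shape $k<0$, independent of the sea level. Their density is positive and continuous on $[0,1/|k|)$, and their mean is $\omega=1/(1-k)$. By Kolmogorov's strong law, the hazard satisfies
$$w_n\sim An^m\quad\text{a.s.},\qquad m=ad,\quad A=\eta(\phi\mu/d)^a .$$

### 2.3. Residents Model

The score starts at $h_1=0$, and
$$h_{n+1}=\rho(h_n+x_nz_n),\qquad y_n\sim\text{Bernoulli}(p(h_n)),\qquad p(h)=\frac1{1+e^{-(h-h_0)}} .$$
The votes are generated from independent uniform variables. The constant $h_0$ measures how hard the residents are to convince. Put
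$$f(h)=\beta\big(p(h)-p(0)\big),\qquad \bar f=\beta\big(1-p(0)\big),\qquad B=\frac{\gamma\bar f}{1-\gamma}.$$
Thus $B$ is the present value of raising support from its baseline to certainty, from next year on.

## 3. Optimal Policy

We first describe the optimal action in a single year, and then its cumulative effect. Limits are almost sure, and "eventually" means almost surely for all large $n$.

### 3.1. Optimal Policy Analysis

At current conditions, the discounted damage avoided by one more unit is approximately
$$v_n=\frac{\gamma}{1-\gamma}\,\frac{b\,\omega\,\sigma_n}{s_{n-1}} .$$
Three functions measure the value of that unit in public support. With $Z=\theta+\sigma W$, let
$$g(h)=B-\frac{\gamma f(\rho h)}{1-\gamma},\qquad D(\sigma)=\sum_{j\ge1}\gamma^j\,\mathsf E\big[\bar f-f(\rho^jZ)\big],\qquad \Psi(\sigma)=\sum_{j\ge1}\gamma^j\,\mathsf E\min\{\bar f,\beta\rho^jZ/4\}.$$
Here $g(h)$ capitalizes the support that would be missing next year after an idle year. One unit secures support worth at least $B-D(\sigma)$, and adds at most $\Psi(\sigma)$ to the value of support. As $\sigma\to\infty$, we have $D(\sigma)\downarrow0$ and $\Psi(\sigma)\uparrow B$.

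**Theorem 1.** *There is a constant $C_0$ with the following property. Put $e_n=C_0(1+v_n)/s_{n-1}$ and $\delta_n=(D(\sigma_n)+e_n)/(1-\gamma)$. Under every optimal policy $s_n\to\infty$, and eventually:*

*(a) $x_n=q$ if $v_n>\alpha+\delta_n$;*

*(b) $x_n\le1$ if $v_n<\alpha-\delta_n$;*

*(c) $x_n\ge1$ if $v_n+g(h_n)>\alpha+\delta_n$;*

*(d) $x_n=0$ if $v_n+g(h_n)<\alpha-\delta_n$;*

*(e) $x_n=0$ if $v_n+\Psi(\sigma_n)<\alpha-e_n$.*

The proof compares the MDP with a *frozen problem*, which has a fixed damage scale $\sigma\ge0$ and a fixed net price $\pi\in\mathbb R$. In that problem $H_0=h$ and $H_{j+1}=\rho(H_j+\xi_jZ_j)$, where the $Z_j$ are independent copies of $Z$. The control $\xi_j\in\{0,\dots,q\}$ is chosen before $Z_j$ is seen, and the aim is to maximize
$$\mathsf E\sum_{j\ge0}\gamma^j\big[-\pi\xi_j+\gamma f(H_{j+1})\big].$$
The value $G$ and the action values $Q$ satisfy
$$G(h)=\max_xQ(h,x),\qquad Q(h,x)=-\pi x+\gamma\,\mathsf E\,(f+G)\big(\rho(h+xZ)\big).\tag{1}$$
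We write $G_\sigma$ and $Q_\sigma$ when $\pi=\alpha$.

### 3.2. Growth under the Optimal Policy

In one region we need the baseline damage to be small, in the sense that
$$\beta\gamma\rho\,\theta<4\alpha(1-\gamma\rho).\tag{2}$$
This condition implies $\Psi(0)<\alpha$.

**Theorem 2 (growth exponent).** *Let $\kappa=\min\{1,\ln\gamma/\ln\rho\}$. If both $B>\alpha$ and $m<b$, assume (2). Every optimal policy satisfies*
$$\frac{\ln s_n}{\ln n}\to\chi=\min\Big\{1,\frac m{b+\zeta}\Big\},\qquad 
\zeta=\begin{cases}1,&B<\alpha,\\ 1/(1+\kappa),&B=\alpha,\\ 0,&B>\alpha.\end{cases}$$

For $m<b+1$, the exponent therefore jumps as $\gamma$ crosses $\alpha/(\alpha+\bar f)$. The location of the jump does not depend on the length of the residents' memory. The next two theorems give finer laws in the four open regions.

**Theorem 3.** *Every optimal policy has the following properties.*

*(i) (Full speed.) If $m>b+1$, then eventually $x_n=q$.*

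*(ii) (Sea-paced growth.) If $B<\alpha$ and $m<b+1$, then*
$$s_n\sim Kn^{m/(b+1)},\qquad K^{b+1}=\frac{\gamma\, b\,\omega A}{(1-\gamma)(\alpha-B)} .$$

*(iii) (Memory-paced growth.) If $B>\alpha$ and $b<m<b+1$, then*
$$s_n=\frac{\lambda n}{(m-b)\ln n+b\ln\ln n+O(1)} .\tag{3}$$
*Moreover, let*
$$h^*=\frac1\rho\Big[h_0+\ln\Big(\frac{\gamma\beta}{(1-\gamma)\alpha}-1\Big)\Big]>0 .$$
*For every $\varepsilon>0$, eventually $x_n=1$ if $h_n\le h^*-\varepsilon$, and $x_n=0$ if $h_n\ge h^*+\varepsilon$.*

In (ii), the residents simply lower the price from $\alpha$ to $\alpha-B$. In (iii), a unit built amid damage $z$ keeps the score above $h^*$ for about $\lambda^{-1}\ln z$ years, after which the government builds again. None of $\alpha,\beta,\gamma,\eta,q,k,h_0,\mu,\phi$ affects the two displayed terms of (3).

**Theorem 4 (damage-paced growth).** *Suppose $B>\alpha$, $m<b$ and (2) holds. Then $\sigma^*=\inf\{\sigma\ge0:G_\sigma(0)>0\}$ is positive and finite, and every optimal policy has the following properties.*

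*(i) $0<\liminf\sigma_n\le\limsup\sigma_n=\sigma^*$. In particular, $s_n$ has exact order $n^{m/b}$.*

*(ii) If $\theta=0$, then $\sigma_n\to\sigma^*$ and $s_n\sim(A/\sigma^*)^{1/b}n^{m/b}$.*

*(iii) If $\theta>0$ and $h_0$ is sufficiently large given the other parameters, then $\liminf\sigma_n<\sigma^*$. Moreover, for some constant $c>0$, infinitely many intervals $[n,(1+c)n]$ contain no building year.*

The pauses in (iii) occur although the model has no fixed costs and the sea rises steadily. They arise because a construction campaign is worth continuing at damage levels at which it would not be worth starting.

**Corollary 1.** *In the sea-paced regime, $\sum_{n\le N}c_n$ has exact order $N^{1+m/(b+1)}$. In the memory-paced regime it has smaller order:*
$$\sum_{n\le N}c_n\sim\frac{\omega A}{m-b+1}\Big(\frac{m-b}{\ln(1/\rho)}\Big)^bN^{1+m-b}(\ln N)^b .$$
*The constant in this law is strictly increasing in the residents' cooperation index $\rho$.*

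To see this, write $c_n=\sigma_nW_n+O(1)$. Theorem 3 gives $\sigma_n\sim AK^{-b}n^{m/(b+1)}$ in the first regime and $\sigma_n\sim An^{m-b}((m-b)\ln n/\lambda)^b$ in the second. Kolmogorov's strong law, applied with these deterministic weights, replaces $W_n$ by $\omega$. Finally, $m-b<m/(b+1)$ whenever $m<b+1$.

**Corollary 2.** *Each of the following policies never reads the sea level, yet the ratio of its stock to the optimal stock tends to one:*

*(i) $x_n=\mathbf 1\{h_n\le h^*\}$, under the assumptions of Theorem 3(iii);*

*(ii) the shortsighted policy $x_n=q\,\mathbf 1\{z_{n-1}>\sigma^*/|k|\}$, under the assumptions of Theorem 4(ii).*

The proof is in Section S.5.

## 4. Scenario Analysis

The Tampa Bay calibration of Shuvo et al. (2020) has $\alpha=25$, $\beta=14$, $a=0.9$, $b=1.1$ and $\theta=1$. Its midpoint $h_0$ is an average of scores, so $h_0\ge0$ and $7\le\bar f<14$. The critical cooperation index $\alpha/(\alpha+\bar f)$ therefore lies between $0.64$ and $0.79$. The two governments compared in that work, $\gamma=0.1$ and $\gamma=0.9$, fall on opposite sides of it.

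All three fitted NOAA projections increase the Gamma shape linearly. Continuing them indefinitely gives $d=2$ and $m=1.8\in(b,b+1)$. Table 2 shows the resulting laws.

*Table 2. Long-run laws for the Tampa Bay parameters, valid for all three projections.*

| $\gamma$ | $\rho$ | Stock $s_n$ | Order of cumulative cost |
|---|---|---|---|
| 0.1 | any | order $n^{6/7}$ | $N^{13/7}$ |
| 0.9 | 0.1 | $\approx3.29\,n/\ln n$ | $N^{1.7}(\ln N)^{1.1}$ |
| 0.9 | 0.9 | $\approx0.151\,n/\ln n$ | $N^{1.7}(\ln N)^{1.1}$ |

For $\gamma=0.9$, the optimal stocks under the lowest and highest projections are asymptotically equal. Raising $\rho$ from $0.1$ to $0.9$ multiplies the long-run cost by $(\ln0.1/\ln0.9)^{1.1}\approx30$. This is opposite to the trend in the finite-horizon simulations of Shuvo et al.

A constant rate of rise instead gives $m=0.9<b$. Condition (2) then holds for $\gamma=0.9$ and $\rho\le0.9$, so Theorem 4 applies.

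## 5. Discussions and Future Work

These laws describe the model and are not forecasts. We prove nothing about the first hundred years, and the asymptotic regime can begin extremely late. For the high projection with $\gamma=\rho=0.9$, the leading term of (3) overtakes the law for $\beta=0$ only near $n=10^{18}$.

On the boundaries between regimes we determine only the exponent. For $B>\alpha$ and $m<b$ without (2), our lower bound $m/b$ on the exponent still holds, but we do not have a full classification. Some restriction on $\theta$ is necessary there. For large $\theta$ we have $D(0)<(1-\gamma)(B-\alpha)$, and then Theorem 1(c) and Lemma 3 below give exponent $1$.

Depreciation, non-exponential forgetting and strategic voting are natural next steps.

## 6. Conclusion

We derived long-run growth laws for optimal infrastructure in the sea level rise MDP, with the residents' memory included in the state. When $m<b+1$ and lasting support is worth less than one unit of infrastructure, the sea sets the pace. When it is worth more, the government builds faster. It then follows the residents' forgetting if $b<m<b+1$, and keeps expected damage bounded if $m<b$ and the baseline damage is small.

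## Supplementary Material

Throughout, $C$ and $c$ denote positive deterministic constants, and $\mathsf E_n=\mathsf E[\,\cdot\mid\mathcal F_{n-1}]$.

The function $f$ is nondecreasing and $\beta/4$-Lipschitz. Running the same control at two parameter values shows that $G$ and $Q$ are nondecreasing in $h$ and $\sigma$, and globally Lipschitz in $(h,\sigma,\pi)$. Also $G\ge0$ and $Q(0,0)=\gamma G(0)$.

### S.1. Proof of Theorem 1

For each $n$, an optimal policy almost surely minimizes $\mathsf E_n\sum_{j\ge0}\gamma^jc_{n+j}$ against any given alternative continuation. Otherwise, switching on the event where the alternative is better would lower the total cost.

Suppose $x_n=0$, and change it to $1$ while keeping the later actions. The extra spending and any lost support cost at most $\alpha+B$ in total. The discounted expected damage falls by at least $\gamma\omega w_n\big(s_{n-1}^{-b}-(s_{n-1}+1)^{-b}\big)$. If $s_n$ were bounded, all late years would be idle and this saving would diverge. Hence $s_n\to\infty$.

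**Lemma 1.** *For a suitable $C_0$, eventually $Q(h_n,x_n)\ge G(h_n)-e_n$ in the frozen problem with $\sigma=\sigma_n$ and $\pi=\alpha-v_n$.*

*Proof.* Write $s=s_{n-1}$ and $R_j=w_{n+j}/w_n$. Since $a<1$, we have $1\le R_j\le\ell_{n+j-1}/\ell_{n-1}$. Eventually $\ell_{n-1}\ge\phi\mu n^d/(2d)$, and then
$$\mathsf E_n(R_j-1)\le C(j+1)^d/n\le C(j+1)^d/s,\tag{4}$$
where the last step uses $s\le s_0+qn$.

Take any continuation $\xi_j=x'_{n+j}$, and put $X_j=\sum_{i<j}\xi_i\le qj$. Its damage scale is $\sigma'_{n+j}=\sigma_nR_j(1+X_j/s)^{-b}$. For $t\ge0$ we have $0\le(1+t)^{-b}-1+bt\le b(b+1)t^2/2$. Therefore
$$\Big|\sigma'_{n+j}-\sigma_nR_j+\frac{b\sigma_nX_j}s\Big|\le\frac{b\sigma_n}s\Big[(R_j-1)qj+\frac{R_j(b+1)q^2j^2}{2s}\Big].$$
Also $\sum_j\gamma^jX_j=\frac\gamma{1-\gamma}\sum_j\gamma^j\xi_j$. By (4), the conditional discounted damage thus equals a term independent of $\xi$, minus $v_n\mathsf E_n\sum_j\gamma^j\xi_j$, up to an error of at most $Cv_n/s$.

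Let $H_j$ be the frozen score started at $h_n$ and driven by the same $\xi_j$ and $W_{n+j}$. For $i<j$, the ratio $\sigma'_{n+i}/\sigma_n$ lies in $[(1+qj/s)^{-b},R_j]$, an interval containing $1$. Hence
$$(1+qj/s)^{-b}H_j\le h'_{n+j}\le R_jH_j .$$
Since $\sup_{h\ge0}hf'(h)<\infty$, this gives $|f(h'_{n+j})-f(H_j)|\le C(bqj/s+R_j-1)$. By (4), these errors have conditional discounted sum at most $C/s$.

So the conditional cost of every continuation equals a term independent of $\xi$, minus its frozen reward, up to an error of at most $e_n/2$.

Each $W_{n+j}$ is independent of $\mathcal F_{n+j-1}$. Iterating (1) therefore shows that the optimal continuation has frozen reward at most $Q(h_n,x_n)$, while the feedback that maximizes in (1) has frozen reward $G(h_n)$. Comparing these two continuations proves the lemma. ∎

**Lemma 2.** *In the frozen problem, with $D=D(\sigma)$ and $g=g(h)$:*

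*(a) if $\pi\le0$ and $x<q$, then $Q(h,q)-Q(h,x)\ge-\pi$;*

*(b) if $\pi\ge0$ and $x\ge2$, then $Q(h,1)-Q(h,x)\ge\pi-D$;*

*(c) if $\pi\le g$, then $Q(h,1)-Q(h,0)\ge(1-\gamma)(g-\pi)-D$;*

*(d) if $\pi\ge g$ and $x\ge1$, then $Q(h,0)-Q(h,x)\ge(1-\gamma)(\pi-g)-D$;*

*(e) $Q(h,0)-Q(h,x)\ge x(\pi-\Psi(\sigma))$ for all $x$.*

*Proof.* Part (a) follows from (1) and monotonicity.

Total support is worth at most $B$, and building once and then stopping earns support worth at least $B-D$. Thus
$$B-D-\pi x\le Q(h,x)\le B-\pi x\qquad(\pi\ge0,\ x\ge1),\tag{5}$$
which gives (b). Below we use $g\ge0$ and $\gamma f(\rho h)=(1-\gamma)(B-g)$.

For (c) with $\pi\ge0$, consider a path whose first investment occurs at time $t\in[1,\infty]$. Its reward is at most
$$\sum_{j=1}^t\gamma^jf(\rho h)+\gamma^t(B-\pi)=B-\pi-(1-\gamma^t)(g-\pi).$$
Hence $Q(h,0)\le B-\pi-(1-\gamma)(g-\pi)$, and (5) applies.

For (c) with $\pi<0$, note that $\gamma\mathsf Ef(\rho Z)\ge\gamma\bar f-D$. By (1) and monotonicity,
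$$Q(h,1)-Q(h,0)\ge-\pi+\gamma\mathsf Ef(\rho Z)-\gamma f(\rho h)\ge-\pi+(1-\gamma)g-D,$$
which suffices.

For (d), waiting one year, building one unit and stopping gives $Q(h,0)\ge(1-\gamma)(B-g)+\gamma(B-D-\pi)$. Now subtract the upper bound in (5).

For (e), replace an initial action $x\ge1$ by $0$ and keep all later actions. This saves $\pi x$ and lowers each $H_j$, $j\ge1$, by $\rho^jxZ_0$. It therefore lowers $f(H_j)$ by at most $x\min\{\bar f,\beta\rho^jZ_0/4\}$. ∎

Under each hypothesis of Theorem 1, the corresponding part of Lemma 2 shows that every excluded action loses more than $e_n$. Lemma 1 completes the proof. ∎

### S.2. Proof of Theorem 2

**Lemma 3.** *Let $T(n)=K'n^\nu$ with $K'>0$ and $0<\nu<1$, and let $L>0$. Consider any sequence of actions.*

*(i) Suppose that, for all large $n$, $s_{n-1}\le T(n)$ implies that $[n,n+L\ln n]$ contains a building year. Then $\liminf s_n/T(n)\ge1$.*

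*(ii) Suppose that, for all large $n$ and all $n'>n+L\ln n$, year $n'$ is idle whenever $s_{j-1}\ge T(j)$ for every $j\in[n,n']$. Then $\limsup s_n/T(n)\le1$.*

*Proof.* (i) Since $T\to\infty$, there are infinitely many building years $t_1<t_2<\cdots$. Put $\Lambda_i=T(t_i)-s_{t_i}$, and let $n_i$ be the first $n>t_i$ with $T(n)\ge s_{t_i}$. Then $T(n_i-1)\le s_{t_i}+\Lambda_i^+$, and $t_{i+1}\le n_i+L\ln n_i$ for large $i$.

Because $T(n+L\ln n)-T(n-1)\to0$, we get $T(t_{i+1})\le s_{t_i}+\Lambda_i^++\frac12$ for large $i$. Hence $\Lambda_{i+1}\le\Lambda_i^+-\frac12$. It follows that $\Lambda_i\le0$ for large $i$, and so $T(n)\le s_n+\frac12$ for large $n$.

(ii) The inequality $s_{j-1}<T(j)$ holds infinitely often, since otherwise building would stop while $T\to\infty$. If $j$ is the last such year up to $n$, then $s_n\le T(j)+O(\ln n)\le T(n)+O(\ln n)$. ∎

Under any policy, $z_j\le\theta+w_n/|k|$ for $j\le n$, so eventually $h_n\le Cn^m$. Hence $O(\ln n)$ idle years starting at $n$ bring the score below $1/(2n)$. The hypothesis of Lemma 3(i) therefore holds, for a suitable $L$, if eventually
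$$s_{n-1}\le T(n)\ \text{ and }\ h_n\le1/n\quad\Longrightarrow\quad x_n\ge1.\tag{6}$$

**Lemma 4.** *Let $\beta>0$ and $0<\kappa'<\kappa$. For $\sigma\ge1$, we have $D(\sigma)\le C\sigma^{-\kappa'}$ and $B-\Psi(\sigma)\ge c\sigma^{-\kappa}$.*

*Proof.* The first bound follows from $\bar f-f(h)\le Ch^{-\kappa'}$, $\mathsf EW^{-\kappa'}<\infty$ and $\gamma\rho^{-\kappa'}<1$.

For the second, every $j\ge1$ satisfies
$$B-\Psi(\sigma)\ge\tfrac12\bar f\gamma^j\,\mathsf P\big(\rho^jZ\le2\bar f/\beta\big).$$
A fixed $j$ with $\rho^j\theta\le\bar f/\beta$ gives the lower bound $c/\sigma$. The least $j\ge1$ with $\rho^j(\theta+\sigma/|k|)\le2\bar f/\beta$ gives $c\sigma^{-\ln\gamma/\ln\rho}$. Take the larger of the two. ∎

*Lower bound.* Fix $0<\nu<\chi$, so that $m-b\nu>\zeta\nu$. We verify (6) for $T(n)=n^\nu$. Along the years satisfying its premise,
$$\sigma_n\ge cn^{m-b\nu}\to\infty,\qquad \delta_n=o(1+v_n),\qquad g(h_n)=B-O(1/n).$$

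- If $B>\alpha$, Theorem 1(c) applies at once.
- If $B<\alpha$, then $v_n\ge cn^{m-(b+1)\nu}\to\infty$, and Theorem 1(c) applies again.
- If $B=\alpha$, choose $0<\kappa'<\kappa$ with $(1+\kappa')(m-b\nu)>\nu$. Lemma 4 gives $D(\sigma_n)/v_n\le Cn^\nu\sigma_n^{-1-\kappa'}\to0$. Since $s_{n-1}v_n\to\infty$, both $e_n$ and $1/n$ are also $o(v_n)$. Thus $v_n+g(h_n)-\delta_n=\alpha+(1-o(1))v_n>\alpha$, and Theorem 1(c) applies.

Lemma 3(i) now gives $\liminf\ln s_n/\ln n\ge\nu$.

*Upper bound.* Since $s_n=O(n)$, we may assume $\chi<1$. Fix $\nu\in(\chi,1)$, so that $m-b\nu<\zeta\nu\le\nu$. If $B=\alpha$, also take $\nu<m/b$. Along the years with $s_{n-1}\ge n^\nu$,
$$\sigma_n\le\bar\sigma_n:=2An^{m-b\nu},\qquad v_n+e_n\le C(1+\bar\sigma_n)n^{-\nu}\to0 .$$

- If $B<\alpha$, then $\Psi(\sigma_n)\le B<\alpha$.
- If $B>\alpha$, then $m<b$ and $\bar\sigma_n\to0$. Hence $\Psi(\sigma_n)\to\Psi(0)<\alpha$ by (2).
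- If $B=\alpha$, then $\bar\sigma_n\to\infty$ and $\bar\sigma_n^{1+\kappa}n^{-\nu}\to0$. Hence $v_n+e_n=o(\bar\sigma_n^{-\kappa})$, whereas $\alpha-\Psi(\sigma_n)\ge c\bar\sigma_n^{-\kappa}$.

In each case Theorem 1(e) shows that these years are eventually idle. Lemma 3(ii) gives $\limsup\ln s_n/\ln n\le\nu$. Letting $\nu\to\chi$ in both bounds completes the proof. ∎

### S.3. Proof of Theorem 3

(i) Since $s_n=O(n)$, we have $v_n\to\infty$ and $\delta_n=o(v_n)$. Apply Theorem 1(a).

(ii) Fix $0<\varepsilon<1$. If $s_{n-1}\le(1-\varepsilon)Kn^{m/(b+1)}$, then eventually $v_n\ge\alpha-B+c$, and $\sigma_n\to\infty$ along these years. Theorem 1(c) therefore gives (6). If $s_{n-1}\ge(1+\varepsilon)Kn^{m/(b+1)}$, then eventually $v_n\le\alpha-B-c$, and Theorem 1(e) gives $x_n=0$. Apply both parts of Lemma 3 and let $\varepsilon\to0$.

(iii) By Theorem 2, $s_n=n^{1+o(1)}$. Hence $\sigma_n\to\infty$, $v_n\to0$ and $\delta_n\to0$. The function $g$ decreases strictly from $B>\alpha$ to $0$, and $g(h^*)=\alpha$. Parts (b)–(d) of Theorem 1 give the threshold statement.

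Let $t_i$ be the $i$th building year and $\Delta_i=t_{i+1}-t_i$. Eventually, each building year adds one unit and has score at most $2h^*$, while each idle year has score at least $h^*/2$. Since $h_{t_i+j}=\rho^j(h_{t_i}+z_{t_i})$ for $1\le j\le\Delta_i$, we obtain
$$\rho^{\Delta_i}z_{t_i}\le2h^*,\qquad \rho^{\Delta_i-1}(2h^*+z_{t_i})\ge h^*/2 .$$
The second inequality is trivial when $\Delta_i=1$. Eventually $\sigma_nW_n\le z_n\le C\sigma_n$, so $\Delta_i=O(\ln t_i)$ and
$$\lambda\Delta_i=\ln\sigma_{t_i}+O(1+|\ln W_{t_i}|).$$

The $t_i$ are finite and $\{t_i=n\}\in\mathcal F_{n-1}$. Thus the $W_{t_i}$ are i.i.d. copies of $W$, and $\mathsf E|\ln W|<\infty$. Also $s_{t_i-1}=i+O(1)$. Summing and using the strong law gives
$$\lambda t_I=\sum_{i<I}(m\ln t_i-b\ln i)+O(I).\tag{7}$$

Since $t_i=i^{1+o(1)}$, equation (7) yields $\lambda t_I\sim(m-b)I\ln I$. Hence $\ln t_i=\ln i+\ln\ln i+O(1)$. Substituting this back into (7) gives
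$$\lambda t_I/I=(m-b)\ln I+m\ln\ln I+O(1).$$
For $t_I\le n<t_{I+1}$, we have $s_n=I+O(1)$, $n=t_I+O(\ln I)$ and $\ln I=\ln n-\ln\ln n+O(1)$. This proves (3). ∎

### S.4. Proof of Theorem 4

By (5), $G_\sigma(0)\ge B-D(\sigma)-\alpha>0$ for large $\sigma$, so $\sigma^*<\infty$.

By (2), there is $\sigma_0>0$ with $\Psi(\sigma_0)<\alpha$. Lemma 2(e) gives $G_{\sigma_0}(0)=Q_{\sigma_0}(0,0)=\gamma G_{\sigma_0}(0)$, so this value is zero. Thus $\sigma^*\ge\sigma_0$, and $G_{\sigma^*}(0)=0$ by continuity.

Theorem 2 gives $s_n=n^{m/b+o(1)}=o(n)$ and $v_n\to0$. By Lemma 1 and Lipschitz continuity in $\pi$,
$$Q_{\sigma_n}(h_n,x_n)\ge G_{\sigma_n}(h_n)-o(1).\tag{8}$$
We apply Lemma 3 to the targets $T_u(n)=(A/u)^{1/b}n^{m/b}$. Note that $s_{n-1}\le T_u(n)$ implies $\sigma_n\ge u-o(1)$, while $s_{n-1}\ge T_u(n)$ implies $\sigma_n\le u+o(1)$.

**Part (i).** By Theorem 1(e), late years with $\sigma_n\le\sigma_0$ are idle. Lemma 3(ii), applied for each $u<\sigma_0$, gives $\liminf\sigma_n\ge\sigma_0$.

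For $\sigma\ge\sigma^*+\varepsilon$,
$$G_\sigma(0)-Q_\sigma(0,0)\ge(1-\gamma)G_{\sigma^*+\varepsilon}(0)>0.$$
By (8) and Lipschitz continuity in $h$, condition (6) holds for every $T_u$ with $u>\sigma^*$. Hence $\limsup\sigma_n\le\sigma^*$. In particular, eventually $h_n\le\bar h$ for a deterministic constant $\bar h$.

Next fix $0<\varepsilon<\sigma^*$. Since $f$ is strictly increasing, (1) gives
$$Q_\sigma(0,x)\le Q_{\sigma^*-\varepsilon}(0,x)<Q_{\sigma^*}(0,x)\le0\qquad(\sigma\le\sigma^*-\varepsilon,\ x\ge1).$$
By (8), $G\ge0$ and Lipschitz continuity, there is $\underline h>0$ such that eventually
$$\sigma_n\le\sigma^*-\varepsilon\ \text{ and }\ h_n\le\underline h\quad\Longrightarrow\quad x_n=0.\tag{9}$$
An idle year lowers the score. Once (9) applies, the government therefore stays idle for as long as $\sigma_n\le\sigma^*-\varepsilon$.

Choose $J$ with $\rho^J\bar h\le\underline h/2$. Since $s_n=o(n)$, runs of $J$ idle years occur infinitely often. If $\sigma_n\le\sigma^*-\varepsilon$ for all large $n$, such a run would end building forever, contradicting $s_n\to\infty$. Thus $\limsup\sigma_n=\sigma^*$.

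**Part (ii).** Let $\theta=0$, and keep $\varepsilon$, $\underline h$ and $J$. Choose $u_0>0$ with $q(\sigma^*+1)u_0\,\rho/(1-\rho)\le\underline h/2$. Eventually, any $J$ consecutive years with $W_j\le u_0$ leave the score at most $\underline h$, whatever the actions.

Split $[n,n+L\ln n]$ into disjoint blocks of length $J$. For large $L$, the probability that no block is such a run is $O(n^{-2})$. By the Borel–Cantelli lemma and (9), the hypothesis of Lemma 3(ii) holds for $T_u$ whenever $u<\sigma^*-\varepsilon$. Hence $\liminf\sigma_n\ge\sigma^*-\varepsilon$, and $\varepsilon$ is arbitrary.

**Part (iii).** The assumption $B>\alpha$ gives $\gamma\beta/(1-\gamma)>\alpha$. Both $B>\alpha$ and (2) persist as $h_0$ increases.

*Step 1: the size of $\sigma^*$ as $h_0\to\infty$.* For fixed $\sigma$, the frozen score started at zero is bounded independently of $h_0$, and $f\to0$ uniformly on bounded sets. So for large $h_0$ we have $Q_\sigma(0,x)<0$ for all $x\ge1$, and hence $G_\sigma(0)=0$. Therefore $\sigma^*\to\infty$.

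For $\sigma=Mh_0$, the reward from building once and stopping tends to
$$-\alpha+\beta\sum_{j\ge1}\gamma^j\,\mathsf P(\rho^jMW>1),$$
which is positive for a large fixed $M$. Therefore $\sigma^*\le Mh_0$ for large $h_0$.

*Step 2: at $\sigma^*$, a small positive score makes idling strictly suboptimal.* For $\sigma>\sigma^*$ we have $Q_\sigma(0,0)<G_\sigma(0)$. Letting $\sigma\downarrow\sigma^*$, we find $x^\circ\ge1$ with $Q_{\sigma^*}(0,x^\circ)=0$. Put $Y=\rho x^\circ(\theta+\sigma^*W)$.

For $0\le u\le h_0$ we have $f'(u)/f'(0)\ge e^u/4$. Fix $c_1>0$ with $2c_1<1/|k|$ and $4c_1qM\le1$. For large $h_0$, the event $c_1\le W\le2c_1$ implies $\rho c_1\sigma^*\le Y\le h_0$. By Step 1, $\mathsf Ef'(Y)/f'(0)\to\infty$. From now on, fix $h_0$ so large that
$$(1-\gamma\rho)\,\mathsf Ef'(Y)>f'(0).\tag{10}$$

As a function of $h$, $G_{\sigma^*}$ is a supremum over controls of functions with uniformly bounded second derivatives. It is thus semiconvex and Lipschitz, so it has a finite right derivative $G'$ at zero. From (1),
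$$G_{\sigma^*}(h)\ge Q_{\sigma^*}(h,x^\circ)-Q_{\sigma^*}(0,x^\circ)\ge\gamma\,\mathsf E[f(\rho h+Y)-f(Y)],$$
so $G'\ge\gamma\rho\,\mathsf Ef'(Y)$. Again from (1),
$$G_{\sigma^*}(h)-Q_{\sigma^*}(h,0)=\big[(1-\gamma\rho)G'-\gamma\rho f'(0)\big]h+o(h).$$
By (10), this difference is positive on some interval $(0,u_2]$.

*Step 3: a campaign cannot end near $\sigma^*$.* Let $u_1=\rho\min\{u_2,\theta\}>0$. By Step 2, compactness and (8), there is $\varepsilon\in(0,\sigma^*/2)$ such that eventually $x_n\ge1$ whenever $|\sigma_n-\sigma^*|\le2\varepsilon$ and $h_n\in[u_1,u_1/\rho]$.

Suppose $\sigma_n\ge\sigma^*-2\varepsilon$ for all large $n$. A building year gives $h_{n+1}\ge\rho\theta\ge u_1$. A late idle year with $h_n\ge u_1$ must have $h_n>u_1/\rho$, so again $h_{n+1}\ge u_1$. Hence $u_1\le h_n\le\bar h$ for all large $n$. Runs of idle years then have bounded length, which contradicts $s_n=o(n)$. So $\sigma_n<\sigma^*-2\varepsilon$ infinitely often.

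*Step 4: the pauses.* For such large $n$ and a small constant $c>0$, we have $\sigma_j\le\sigma_nw_j/w_n\le\sigma^*-\varepsilon$ for all $j\in[n,(1+2c)n]$. Take $\underline h$ and $J$ from Part (i) for this $\varepsilon$. Since $s_{2n}=o(n)$, a run of $J$ idle years starting after $n$ is completed before some year $n'=n+o(n)$. By (9), every year in $[n',(1+2c)n]$ is idle. This interval contains $[n',(1+c)n']$. ∎

### S.5. Proof of Corollary 2

(i) Eventually $h_n\le Cn^m$, so this policy builds at least once in every $O(\ln n)$ years. Hence $s_n=n^{1+o(1)}$. The derivation of (3) in Section S.3 used only this fact and the threshold statement, which here holds by definition.

(ii) Let $u<\sigma^*$ and $s_{n-1}\ge T_u(n)$. Since $s_{n-2}\ge s_{n-1}-q$, eventually $\sigma_{n-1}<\sigma^*$. Then $z_{n-1}<\sigma^*/|k|$ and $x_n=0$.

Now let $u>\sigma^*$ and $s_{n-1}\le T_u(n)$. Eventually $\sigma_j\ge(u+\sigma^*)/2$ from year $n$ until the next building year. During that time, any year with $W_j>2\sigma^*/(|k|(u+\sigma^*))$ triggers building in the following year. This event has positive probability. By the Borel–Cantelli lemma, for large $L$ it eventually occurs in every window $[n,n+L\ln n-1]$.

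Both parts of Lemma 3 apply, and letting $u\to\sigma^*$ gives $s_n\sim T_{\sigma^*}(n)$. ∎
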